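# Two Coin Flips on Average: The Randomness Cost of Tracking with a Static Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a deterministic learning system has regret $O(T^{1-\alpha})$ against any fixed comparator. Recursive Experts turns it into a system with regret $O(C^{\alpha}T^{1-\alpha})$ against comparators with $C$ segments. Since general beliefs cannot be averaged, it does so by making a random choice in every round. We ask how much of this randomness is needed, and we determine the tradeoff up to constant factors. With no coin flips, periodic resetting is minimax optimal: we construct a problem on which every deterministic algorithm, even one that sees the whole loss function, has regret $\Omega(C^{\alpha/(1+\alpha)}T^{1/(1+\alpha)})$. Against an oblivious nature, two flips on average restore the optimal expected regret on all segmentations at once. Under a hard limit on the number of flips, the threshold for optimality is $\alpha^2\log_2(T/C)$ when $C$ is known and $\alpha\log_2T$ when it is not. Against an adaptive nature, optimality requires $\Omega(T)$ flips, and we find the minimax regret for every smaller budget.

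## I. Introduction

### A. Motivation

Gokcesu and Gokcesu [1] study learning systems about which little is assumed. The next belief is a function of the past, and the static regret is $O(T^{1-\alpha})$. Write $L=T/C$ for the mean length of a comparator segment. Their first construction resets the system periodically and has regret $O(CL^{1/(1+\alpha)})$. Their last, Recursive Experts, has regret $O(CL^{1-\alpha})$, the order obtained when the change times are known.

The two constructions also differ in a second way. Periodic resetting is as deterministic as the original system, whereas Recursive Experts draws a random belief in every round. This raises the following question.

> If the static problem can be solved without randomness, how much randomness does the dynamic problem require?

The usual settings hide this question. With convex losses, an average of beliefs can replace the random draw. With finitely many experts and arbitrary losses, deterministic algorithms already fail on the static problem [2]. The question arises in the generality of [1].

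### B. Earlier Work

*1) Mixtures of restarted learners.* Most reductions from static to dynamic regret weight several copies of a learner by their past losses [3]–[5]. For convex losses, Pasteris et al. [6] use a recursion like that of [1] to obtain regret $O(\sum_c\sqrt{t_c})$ for all segment lengths $t_1,\dots,t_C$ simultaneously. Lu and Hazan [7] reduce the number of copies. Without convexity, such mixtures must be sampled. Against an oblivious nature, one can round the weights and reuse a single draw, which for Recursive Experts takes $\alpha\log_2L+O(\log\log T)$ flips. We know of no better upper bound, and of no lower bound, for this task.

*2) Limited randomness.* Online algorithms with a bounded number of random bits were introduced in competitive analysis [8]. Cosson and Massoulié [9] give such algorithms for metrical task systems, where the guarantee is multiplicative. Neyman and Okada [10] study repeated games with bounded entropy, and our adaptive lower bound uses their method of charging entropy round by round.

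*3) Paying with an observed gain.* An algorithm that has gained on a reference can spend the gain on a costly action. This idea appears in Even-Dar et al. [11], and in Zhang's bandit algorithm [12], where accumulated credit triggers a restart. We apply it recursively inside the tree of [1]. It allows us to dispense with weight updates, which is what saves randomness.

### C. Results

The table gives the best guarantees, in the worst case over problems that have a deterministic $O(T^{1-\alpha})$ static learner. Here $\Gamma$ is the largest ratio, over all $C$, between the regret of one algorithm and $CL^{1-\alpha}$. The number $q\in[0,1/2]$ has binary entropy $\min\{1,H/T\}$.

| Nature | Flips | Regret, $C$ known | $C$ unknown |
|---|---|---|---|
| either | none | $\Theta(CL^{1/(1+\alpha)})$ | $\Gamma=\Theta(T^{\alpha/2})$ |
| oblivious | at most $b$ | $\Theta\big(CL^{1-\alpha}+C(L/2^b)^{1/(1+\alpha)}\big)$ | $\Gamma=O(1)$ iff $b\ge\alpha\log_2T-O(1)$ |
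| oblivious | $2$ on average | $\Theta(CL^{1-\alpha})$ | $\Gamma=\Theta(1)$ |
| adaptive | $H$ on average | $\Theta\big(C\min\{L^{1/(1+\alpha)},L^{1-\alpha}q^{-\alpha}\}\big)$ | $\Gamma=\Theta(\min\{T^{\alpha/2},1/q\})$ |

For example, take a $\sqrt T$ learner and a comparator that changes twice. The deterministic rate is $T^{2/3}$. Against an oblivious nature, two flips on average, or $\frac14\log_2T$ flips in the worst case, bring it down to $\sqrt T$. Against an adaptive nature, even $T^{2/3}\log T$ flips improve it by only a constant factor.

The lower bounds hold for all algorithms, on a single problem in which not every belief is a comparator. In [1], every belief is a comparator. For that case we show that the same bounds hold for algorithms that select among copies of the learner, as those of [1] do, and that some restriction on the algorithm is necessary.

### D. Organization

Section II sets up the problem. Section III presents the two-flip algorithm, Section IV tunes it to a hard budget, and Section V treats an adaptive nature. Section VI proves the lower bounds, and Section VII concludes.

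## II. Preliminaries

### A. Static Problem and Base Algorithm

A problem consists of a set $\mathcal X$ of beliefs, a set $\mathcal U\subseteq\mathcal X$ of comparators, and a class $\mathcal L$ of losses $l:\mathcal X\to[0,1]$. In round $t$, the algorithm plays $x_t\in\mathcal X$ and incurs $l_t(x_t)$.

**Assumption 1.** There are constants $K\ge1$ and $0<\alpha<1$, and a deterministic base algorithm $A$, whose beliefs satisfy
$$\sum_{t=1}^{\tau}\big(l_t(x_t)-l_t(u)\big)\le K\tau^{1-\alpha}$$
for all $\tau$, all $l_1,\dots,l_\tau\in\mathcal L$ and all $u\in\mathcal U$.

As in [1], our algorithms run copies of $A$ and observe the loss of each copy. Unlike Recursive Experts, they use the values of $K$ and $\alpha$. Hidden constants depend only on these two values. We write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x\ge1$.

### B. Dynamic Problem

An *oblivious* nature fixes $l_1,\dots,l_T$ in advance. An *adaptive* nature chooses $l_t$ as a function of $x_1,\dots,x_{t-1}$. The regret of an algorithm is
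$$R(T,C)=\sup_{\text{nature}}\ \mathbb E\Big[\sum_{t=1}^Tl_t(x_t)-\inf_{u_1,\dots,u_T}\sum_{t=1}^Tl_t(u_t)\Big],$$
where the infimum is over sequences in $\mathcal U$ with at most $C$ constant segments. It is nondecreasing in $C$. We put
$$\Gamma=\max_{1\le C\le T}\frac{R(T,C)}{C^\alpha T^{1-\alpha}}.$$
The superscripts $\mathrm{obl}$ and $\mathrm{ad}$ indicate the kind of nature. The two kinds are equivalent for deterministic algorithms.

### C. Randomness Budgets

The only source of randomness is a private fair coin, flipped finitely often in each round. An algorithm has *hard budget* $b$ if it never makes more than $b$ flips. It has *mean budget* $H$ if it makes at most $H$ flips in expectation against every nature.

Let $h$ be the binary entropy in bits, and define $q\in[0,1/2]$ by $h(q)=\min\{1,H/T\}$. For $0<x\le1/2$,
$$h(x)\ge2x,\qquad h(2^{-13}x)\le h(x)/256.\tag{1}$$
The first inequality follows from concavity. For the second, the bounds $x\log_2(1/x)\le h(x)\le2x\log_2(1/x)$ give
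$$h(2^{-13}x)\le2^{-12}x\big(13+\log_2(1/x)\big)\le14\cdot2^{-12}h(x).$$

We also use two facts about coin flips. First, any finite distribution can be sampled with an expected number of flips at most its entropy plus $2$ [13]. Second, the string of flips made by an algorithm has entropy equal to its expected length, because each possible string $s$ has probability $2^{-|s|}$.

## III. A Two-Flip Optimal Algorithm

### A. Fixed Weights and Alarms

We keep copies of $A$ at levels $0,\dots,b$, with periods $n_0\ge\dots\ge n_b$ that are powers of two. A *level-$j$ block* is an interval $\{kn_j+1,\dots,(k+1)n_j\}$.

Each level gives weight $1/2$ to its own copy and weight $1/2$ to the mixture of the faster levels. These weights are never adjusted. Instead, a copy that falls far enough behind the faster mixture raises an alarm and is dropped for the rest of its block. Half of that deficit is a gain already collected by our mixture, and the thresholds are chosen so that this gain pays for the alarm.

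Set $e_b=Kn_b^{-\alpha}$ and, for $j<b$,
$$e_j=\tfrac12\big(Kn_j^{-\alpha}+e_{j+1}\big),\qquad\rho_j=\sum_{i=j}^{b-1}n_ie_{i+1},\qquad\theta_j=Kn_j^{1-\alpha}+2\rho_j.$$
Unrolling the first recursion gives
$$e_j\le K\sum_{i=j}^b2^{j-i}n_i^{-\alpha}.\tag{2}$$

**Algorithm 1 (Recursive Alarms).** Before round $1$, let $G$ be the number of tails preceding the first head. In each round $t$:

1. For every $j\le b$ such that $n_j$ divides $t-1$, start a fresh copy of $A$ at level $j$, mark the level active, and set $D_j=0$. Let $x_{j,t}$ be the belief of an active level $j$.
2. List the active levels $j<b$ in increasing order. Play the belief of the $(G+1)$-th. If there is no such level, play $x_{b,t}$.
3. Observe the losses and update the active copies. Set $m_{b,t}=l_t(x_{b,t})$. For $j=b-1,\dots,0$, set
$$m_{j,t}=\begin{cases}\frac12l_t(x_{j,t})+\frac12m_{j+1,t}&\text{if $j$ is active},\\ m_{j+1,t}&\text{otherwise.}\end{cases}$$
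4. For each active $j<b$, add $l_t(x_{j,t})-m_{j+1,t}$ to $D_j$.
5. If some active $j<b$ has $D_j\ge\theta_j$, the smallest such $j$ *raises an alarm*. Levels $j,\dots,b-1$ become inactive, and the copy at level $b$ is restarted.

Only Step 2 depends on $G$. On a fixed loss sequence, the expected loss in round $t$ is therefore exactly $m_{0,t}$. Drawing $G$ takes two flips on average. Moreover, only $\min\{G,b\}$ matters, so $b$ flips always suffice. For $b=0$, the algorithm is periodic resetting.

### B. Performance Analysis

Fix the losses and a comparator sequence $(u_t)$, and write
$$\Delta_j(I)=\sum_{t\in I}\big(m_{j,t}-l_t(u_t)\big).$$

*1) Splitting at an alarm.* A *$j$-piece* is an interval $I$ inside one level-$j$ block with two properties:

- The level-$j$ copy is fresh in the first round of $I$.
- No level $i<j$ raises an alarm in $I$ before its last round.

For $j<b$, a $j$-piece begins where its block begins.

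**Lemma 1.** Let $I$ be a $j$-piece with $j<b$. Let $I'$ be the part of $I$ up to and including the alarm of level $j$, or all of $I$ if there is no such alarm. Let $I''=I\setminus I'$.

(a) Level $j$ is active throughout $I'$, and $D_j\le\theta_j+1$ at the end of $I'$. The interval $I'$ splits into at most $n_j/n_{j+1}$ many $(j+1)$-pieces.

(b) The interval $I''$ splits into $i$-pieces with $j<i\le b$, at most $n_{i-1}/n_i$ for each $i$. On each of these $i$-pieces, $m_{j,t}=m_{i,t}$.

*Proof.* No level $i\le j$ raises an alarm in $I'$ before its last round. Hence level $j$ stays active, and $D_j<\theta_j$ before that round. One round adds at most $1$ to $D_j$. Cutting $I'$ along the level-$(j+1)$ blocks completes (a).

For (b), let $a$ be the round of the alarm, and let $B_i$ be the level-$i$ block containing $a$. To each $t\in I''$ assign the largest $i\in\{j+1,\dots,b\}$ with $t\in B_{i-1}$. Levels $j,\dots,i-1$ are inactive after round $a$ and have not been restarted by round $t$. So they raise no alarm in round $t$, and $m_{j,t}=m_{i,t}$.

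For $i<b$, the rounds assigned to $i$ form the interval $I''\cap(B_{i-1}\setminus B_i)$. If nonempty, it begins at the start of a level-$i$ block. The rounds assigned to $b$ form $I''\cap B_{b-1}$. If nonempty, it begins in round $a+1$, when the level-$b$ copy is fresh. Cutting each interval along the blocks of its assigned level proves (b). ∎

*2) Regret against a fixed comparator.*

**Lemma 2.** If $u_t$ is constant on a $j$-piece $I$, then $\Delta_j(I)\le n_je_j$.

*Proof.* We use downward induction on $j$. On a $b$-piece, one fresh copy runs without interruption, so Assumption 1 gives the claim.

Let $j<b$. If level $j$ raises no alarm in $I$, then Assumption 1, Lemma 1(a) and the induction hypothesis give
$$\Delta_j(I)\le\tfrac12Kn_j^{1-\alpha}+\tfrac12n_je_{j+1}=n_je_j.$$
If it does, then $\sum_{I'}m_{j,t}=\sum_{I'}l_t(x_{j,t})-D_j/2$ with $D_j\ge\theta_j$. Therefore
$$\Delta_j(I')\le Kn_j^{1-\alpha}-\theta_j/2=\tfrac12Kn_j^{1-\alpha}-\rho_j.$$
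By Lemma 1(b) and induction, $\Delta_j(I'')\le\sum_{i>j}n_{i-1}e_i=\rho_j$. The total is at most $\frac12Kn_j^{1-\alpha}\le n_je_j$. ∎

*3) Regret against a changing comparator.* Call a block *mixed* if $u_t$ is not constant on its rounds up to $T$. Let $N_j$ be the number of mixed level-$j$ blocks.

**Lemma 3.** Algorithm 1 satisfies
$$\Delta_0(\{1,\dots,T\})\le\lceil T/n_0\rceil n_0e_0+2\sum_{j<b}\theta_jN_j+n_bN_b.$$

*Proof.* Define a charge $\mu_j(I)$ as follows. Count $1$ for each round of $I$ that lies in a mixed level-$b$ block. For $j\le i<b$, add $2\theta_i$ for each mixed level-$i$ block that begins in $I$. The charge is additive over disjoint intervals and nonincreasing in $j$.

We show by downward induction that every $j$-piece satisfies
$$\Delta_j(I)\le n_je_j+\mu_j(I).$$
If the block containing $I$ is not mixed, this follows from Lemma 2. If it is mixed and $j=b$, then $\Delta_b(I)\le|I|=\mu_b(I)$.

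Suppose it is mixed and $j<b$. We have $\Delta_j(I')=\Delta_{j+1}(I')+D_j/2$, and $D_j/2\le(\theta_j+1)/2\le\theta_j$. Lemma 1 and induction give
$$\Delta_j(I')\le\theta_j+n_je_{j+1}+\mu_{j+1}(I'),\qquad\Delta_j(I'')\le\rho_j+\mu_{j+1}(I'').$$
Since $n_je_{j+1}+\rho_j\le2\rho_j\le\theta_j$, the sum is at most $2\theta_j+\mu_{j+1}(I)=\mu_j(I)$.

The level-$0$ blocks, truncated at $T$, are $0$-pieces. Summing over them proves the lemma. ∎

*4) Total regret.* Divide time into consecutive stretches of lengths $1,2,4,\dots$. On the stretch of length $2^b$, run Algorithm 1 with $n_j=2^{b-j}$. Use the same $G$ in every stretch. We call this the *dyadic version*, and write $m_t$ for its value of $m_{0,t}$ in round $t$.

**Theorem 1.** For every loss sequence, every $T$, and every comparator with segment lengths $t_1,\dots,t_C$, the dyadic version satisfies
$$\sum_{t=1}^T\big(m_t-l_t(u_t)\big)=O\Big(\sum_{c=1}^Ct_c^{1-\alpha}\Big)=O(C^\alpha T^{1-\alpha}).$$
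In particular, it has $\Gamma^{\mathrm{obl}}=O(1)$ with mean budget $2$. If the draw of $G$ is stopped after $b'$ flips, it has $\Gamma^{\mathrm{obl}}=O(1+2^{-b'}T^\alpha)$.

*Proof.* Consider the stretch of length $2^b$. Since $\alpha<1$, (2) gives $e_j=O(n_j^{-\alpha})$, and hence $\theta_j=O(n_j^{1-\alpha})$. Also $N_b=0$, because $n_b=1$.

Let $s_1,s_2,\dots$ be the lengths of the parts into which the segments cut this stretch. If the horizon ends inside the stretch, extend the last part to the end of the stretch. A part meets at most two mixed blocks of each level, so $n_jN_j\le\sum_k\min\{s_k,2n_j\}$. Therefore
$$\sum_jn_j^{1-\alpha}N_j\le\sum_k\sum_j\min\{s_kn_j^{-\alpha},\,2n_j^{1-\alpha}\}=O\Big(\sum_ks_k^{1-\alpha}\Big),$$
because the inner sum decays geometrically on both sides of $n_j=s_k$.

All parts except the first and last are whole segments. By Lemma 3, the stretch contributes $O(2^{b(1-\alpha)})$, plus $O(t_c^{1-\alpha})$ for each segment inside it. Only stretches with $2^b\le T$ are started, and $T^{1-\alpha}\le\sum_ct_c^{1-\alpha}$. This proves the first bound, and the second follows from concavity.

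Stopping the draw changes $G$ with probability at most $2^{-b'}$, so it adds at most $2^{-b'}T$ to the expected loss. ∎

Thus a single geometric draw, made before the first round, gives the optimal order of regret without knowledge of $C$ or $T$.

## IV. A $b$-Flip Algorithm

When $C$ is known, a hard budget can be used more efficiently than by truncating the draw. We space the periods more widely, so that $b+1$ levels cover all the time scales that matter.

**Theorem 2.** Given $T$, $C$ and an integer $b\ge0$, Algorithm 1 with suitable periods has hard budget $b$ and
$$R^{\mathrm{obl}}(T,C)=O\Big(CL^{1-\alpha}+C(L/2^b)^{1/(1+\alpha)}\Big).$$

*Proof.* At $b=\lfloor\alpha^2\log_2L\rfloor$, the two terms have the same order. We may therefore assume $2^b\le L^{\alpha^2}$. Put
$$\sigma=(L/2^b)^{1/(1+\alpha)},\qquad\nu=2^{b/\alpha}\sigma.$$
Then $L\nu^{-\alpha}=\sigma\ge L^{1-\alpha}$. It follows that $\nu\le L$ and $\nu^{1-\alpha}\le\sigma$.

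Let $\beta=(1+1/\alpha)/2$, so that $1<\beta<1/\alpha$. Choose
$$n_j=\lfloor\nu2^{-\beta j}\rfloor_2\quad(j<b),\qquad n_b=\lfloor\sigma\rfloor_2.$$
These periods are nonincreasing. For $i<b$ we have $2^{-i}n_i^{-\alpha}\le2\nu^{-\alpha}2^{-(1-\alpha\beta)i}$, and also $2^{-b}n_b^{-\alpha}\le2\nu^{-\alpha}$. By (2), $e_j=O(2^j\nu^{-\alpha})$. Hence
$$\rho_j=O\big(\nu^{1-\alpha}2^{-(\beta-1)j}\big),\qquad\sum_{j<b}\theta_j=O(\nu^{1-\alpha}).$$
Since $N_j\le C$ and $n_0\le T$, Lemma 3 bounds the regret by $O(T\nu^{-\alpha}+C\nu^{1-\alpha}+C\sigma)=O(C\sigma)$. ∎

Thus each flip divides the bound for periodic resetting by $2^{1/(1+\alpha)}$, until the rate of Recursive Experts is reached at $\alpha^2\log_2L$ flips.

## V. A Low-Entropy Algorithm for an Adaptive Nature

### A. Occasional Sampling

An adaptive nature can infer $G$ from our play, so fresh draws are needed. We make them rarely, and otherwise follow a single copy of $A$.

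**Algorithm 2.** The inputs are a rate $\gamma\in(0,1/2]$ and a positive nondecreasing threshold function $\phi$. Draw independent $\mathrm{Bernoulli}(\gamma)$ variables $\xi_1,\dots,\xi_T$, and proceed in epochs.

1. At the start of an epoch, start a fresh copy of $A$, with beliefs $a_t$. Also start a fresh dyadic version of Algorithm 1, with mixture losses $m_t$. Set $D=0$.
2. In round $t$, play $a_t$ if $\xi_t=0$. Otherwise draw a new $G$ and play the belief that Algorithm 1 selects with it.
3. Add $l_t(a_t)-m_t$ to $D$. If the epoch has lasted $\tau$ rounds and $D\ge\phi(\tau)$, end it.

By Section II-C, the expected number of flips is at most $Th(\gamma)+2+2\gamma T\le2Th(\gamma)+2$.

### B. Performance Analysis

The copies and epochs are determined by past losses, and the draws for round $t$ are independent of the past. Hence $\mathbb E\,l_t(x_t)=\mathbb E\,\bar l_t$, where $\bar l_t=(1-\gamma)l_t(a_t)+\gamma m_t$.

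Fix the realized losses and a comparator with at most $C$ segments. Call an epoch *clean* if it ends by Step 3 and the comparator is constant on it. At most $C$ epochs are not clean. Let $\tau_e$ be the length of epoch $e$.

**Lemma 4.**
$$\sum_{t=1}^T\big(\bar l_t-l_t(u_t)\big)\le\sum_{e\text{ clean}}\big(K\tau_e^{1-\alpha}-\gamma\phi(\tau_e)\big)+\sum_{e\text{ not clean}}\phi(\tau_e)+O(C^\alpha T^{1-\alpha}).$$

*Proof.* Over one epoch,
$$\sum\bar l_t=\sum l_t(a_t)-\gamma D=\sum m_t+(1-\gamma)D.$$
On a clean epoch, use the first expression, Assumption 1 and $D\ge\phi(\tau_e)$. On any other epoch, use the second expression, Theorem 1 and $D\le\phi(\tau_e)+1$. The comparator cuts these other epochs into at most $2C$ parts of total length at most $T$. By concavity, the bounds from Theorem 1 sum to $O(C^\alpha T^{1-\alpha})$. The additive ones sum to at most $C\le C^\alpha T^{1-\alpha}$. ∎

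**Theorem 3.** With mean budget $H$ and known $C$, one can achieve
$$R^{\mathrm{ad}}(T,C)=O\big(C\min\{L^{1/(1+\alpha)},\,L^{1-\alpha}q^{-\alpha}\}\big).$$
Without knowing $C$, one can achieve $\Gamma^{\mathrm{ad}}=O(\min\{T^{\alpha/2},1/q\})$.

*Proof.* By Lemma 3 with $b=0$, resetting with period $n\le T$ has regret $O(Tn^{-\alpha}+\min\{Cn,T\})$. The period $\lfloor L^{1/(1+\alpha)}\rfloor_2$ gives regret $O(CL^{1/(1+\alpha)})$, as in [1]. The period $\lfloor\sqrt T\rfloor_2$ gives $\Gamma=O(T^{\alpha/2})$, because $\min\{Cn,T\}\le(Cn)^\alpha T^{1-\alpha}$. If $H<4$, then $q<2/T$ and these bounds suffice.

For $H\ge4$, run Algorithm 2 with $\gamma=2^{-13}q$. By (1), it uses at most $H/128+2\le H$ flips on average.

If $C$ is known, take the constant threshold $\phi=KL^{1-\alpha}\gamma^{-\alpha}$. A clean epoch contributes
$$K\tau_e^{1-\alpha}-K(\gamma L)^{1-\alpha}\le K\tau_e(\gamma L)^{-\alpha}.$$
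Both sums in Lemma 4 are therefore at most $KCL^{1-\alpha}\gamma^{-\alpha}$.

If $C$ is unknown, take $\phi(\tau)=K\tau^{1-\alpha}/\gamma$. The first sum vanishes, and the second is at most $KC^\alpha T^{1-\alpha}/\gamma$.

In each case, use whichever of Algorithm 2 and periodic resetting has the smaller bound. ∎

## VI. Matching Lower Bounds

In this section, the algorithm may know the problem and observe each loss function in full. We assume that $T$ exceeds a constant depending on $\alpha$.

We use losses in $[-1,1]$. A map $l\mapsto\frac12+cl$, with a small $c>0$ depending only on $\alpha$, puts them in $[0,1]$ and makes $K=1$. It multiplies all regrets by $c$.

### A. The Hard Problem

The idea is that a learner can insure itself against a comparator that suddenly becomes good, but it cannot buy partial insurance.

A loss is a triple $(n,z,y)$, with a *scale* $n\in\{1,2,4,\dots\}$, a *label* $z\in[0,1]$ and a *type* $y\in\{\text{hit},\text{calm}\}$. There are two kinds of beliefs.

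- A *policy* $v_{S,M}$ has a set $S$ of insured scales and a finite set $M$ of known labels.
- A *specialist* $s_{n',Q}$ has a scale $n'$ and a set $Q$ of at most $n'$ known labels.

Their losses under $(n,z,y)$ are as follows.

| Belief | Case | hit | calm |
|---|---|---|---|
| $v_{S,M}$ | $z\in M$ | $-1$ | $0$ |
| $v_{S,M}$ | $z\notin M,\ n\in S$ | $-1$ | $n^{-\alpha}$ |
| $v_{S,M}$ | $z\notin M,\ n\notin S$ | $0$ | $0$ |
| $s_{n',Q}$ | $n'=n,\ z\in Q$ | $-1$ | $0$ |
| $s_{n',Q}$ | otherwise | $1$ | $1$ |

The comparators are the specialists and the policy $o=v_{\emptyset,\emptyset}$, whose loss is always zero.

**Lemma 5.** This problem has a deterministic algorithm with static regret $O(\tau^{1-\alpha})$ on every loss sequence of every length $\tau$.

*Proof.* Call a round *new* if its label has not appeared before. Play $v_{S,M}$, where $M$ contains all past labels and $S$ contains each scale $n$ that has had fewer than $2n$ new rounds. In a round that is not new, no belief has smaller loss than ours.

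Assign a premium $n^{-\alpha}$ to each insured new round of scale $n$. The total premium is
$$P\le\sum_{n\le\tau}2n^{1-\alpha}+\tau\cdot\tau^{-\alpha}=O(\tau^{1-\alpha}),$$
where $n$ ranges over powers of two and the second term covers the scales above $\tau$. The regret against $o$ is at most $P$.

Now fix a specialist $s_{n,Q}$. Call a new round *served* if it has scale $n$ and its label is in $Q$. At most $n$ rounds are served. After subtracting any premium, the regret in a new round is at most

- $0$ if it is served and insured,
- $1$ if it is served and uninsured,
- $-1$ if it is not served.

A served, uninsured round can occur only after $2n$ new rounds of scale $n$, and at least $n$ of those are not served. These terms therefore sum to at most zero, and the regret is again at most $P$. ∎

### B. The Insurance Game

Fix any algorithm and a scale $n\le T$, and put $\varepsilon=n^{-\alpha}$. Nature uses only this scale.

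We choose the labels $z_1,\dots,z_T$ in advance, by induction. Given $z_1,\dots,z_{t-1}$, there are finitely many sequences of types and countably many finite strings of flips. So the algorithm has only countably many possible beliefs in round $t$. Each of them knows finitely many labels, and we choose a label $z_t$ known to none of them.

Split the first $nW$ rounds into $W=\lfloor T/n\rfloor$ *windows* of length $n$, and note that $nW\ge T/2$. Nature now chooses only the types. What remains is the following *insurance game*.

- The played belief is either insured or uninsured. An insured belief loses $-1$ on a hit and $\varepsilon$ on a calm round. An uninsured belief loses at least $0$ in both cases.
- The comparator $o$ always loses $0$.
- Each window has a comparator that, within that window, loses $-1$ on hits and $0$ on calm rounds.

Using these comparators on $k$ windows and $o$ elsewhere takes at most $\min\{2k+1,W+1\}$ segments. For $C\ge3$ we can afford $k=\lfloor(C-1)/2\rfloor\ge C/4$ windows. The proofs below use only these properties.

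### C. Performance Limits

*1) Adaptive nature.* Assume $H>0$. The case $H=0$ follows by letting $H$ decrease to zero. Suppose $\varepsilon n\ge4$, and set
$$r=\min\{\tfrac12,\,2^{13}q\},\qquad d=\Big\lfloor\min\Big\{\frac n2,\frac{\varepsilon n}{8r}\Big\}\Big\rfloor.$$
The quantity inside the floor is at least $1$, so
$$d\ge\min\Big\{\frac n4,\frac{\varepsilon n}{16r}\Big\}\ge\frac{\varepsilon n}8.\tag{3}$$

Let $J_t$ indicate that $x_t$ is insured, and let $p_t=\Pr(J_t=1\mid J_1,\dots,J_{t-1})$. We define these probabilities and nature's strategy together, by induction on $t$.

Nature processes the windows in order. It plays a hit exactly when $p_t\le r$ and the current window has had fewer than $d$ hits. A window with $d$ hits is *full*. After $k$ full windows, or after the last window, nature plays only calm rounds.

Let $F$ and $V$ count the processed windows that are full and not full, respectively. Then $F=k$ or $F+V=W$.

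**Lemma 6.** Against this nature, an algorithm with mean budget $H$ has expected total loss at least
$$\mathbb E\Big[\frac{\varepsilon nV}8-rdF\Big]-\frac{\varepsilon T}{512}.\tag{4}$$
Its expected regret against $\min\{2k+1,W+1\}$ segments is at least
$$\mathbb E\Big[\frac{\varepsilon nV}8+\frac{dF}2\Big]-\frac{\varepsilon T}{512}.\tag{5}$$

*Proof.* Let $Z$ count the rounds with $r<p_t<1/2$. If $r=1/2$, then $Z=0$. Otherwise, note that $(J_1,\dots,J_T)$ is a function of the string of flips, so its entropy is at most $H$. The chain rule and (1) give
$$h(r)\,\mathbb EZ\le\sum_t\mathbb E\,h(p_t)\le H=Th(q)\le Th(r)/256.$$
In both cases $\mathbb EZ\le T/256$.

Conditionally on $J_1,\dots,J_{t-1}$, the expected loss is at least $-p_t$ on a hit and at least $\varepsilon p_t$ on a calm round. There are at most $d(F+V)$ hits, each with $p_t\le r$. A processed window that is not full has more than $n/2$ calm rounds, all with $p_t>r$. So at least $nV/2-Z$ calm rounds have $p_t\ge1/2$. The expected total loss is thus at least
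$$\mathbb E\big[\varepsilon nV/4-\varepsilon Z/2-rd(F+V)\big].$$
Since $rd\le\varepsilon n/8$, this gives (4). The comparator that uses the full windows has total loss $-dF$. Together with $r\le1/2$, this gives (5). ∎

**Theorem 4.** On the hard problem, every algorithm with mean budget $H$ satisfies, for $3\le C\le T$,
$$R^{\mathrm{ad}}(T,C)=\Omega\big(C\min\{L^{1/(1+\alpha)},\,L^{1-\alpha}q^{-\alpha}\}\big).$$
It also satisfies $\Gamma^{\mathrm{ad}}=\Omega(\min\{T^{\alpha/2},1/q\})$.

*Proof.* For the first claim, take
$$\nu=\max\{L^{1/(1+\alpha)},rL\},\qquad n=\lfloor\nu\rfloor_2,\qquad k=\lfloor(C-1)/2\rfloor.$$
Then $n\le L\le T$. There is a constant $L_0$ such that $\varepsilon n\ge4$ whenever $L\ge L_0$, and we first assume $L\ge L_0$. Since $n>\nu/2$, inequality (3) gives $d\ge\varepsilon L/32$.

If $F=k$, the expression in brackets in (5) is at least $dC/8\ge\varepsilon T/256$. If $F+V=W$, it is at least $\varepsilon nW/16\ge\varepsilon T/32$ by (3). The regret is therefore at least $\varepsilon T/512\ge T\nu^{-\alpha}/512$, which has the claimed order.

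If $L<L_0$, apply this bound with $\lfloor T/L_0\rfloor\le C$ segments. It gives regret $\Omega(T)$, which suffices.

For the second claim, take $n=\lfloor\sqrt T\rfloor_2$ and $k=W$, so that $F+V=W$. If $\mathbb EF\le W/4$, then (4) and $rd\le\varepsilon n/8$ give
$$R^{\mathrm{ad}}(T,1)\ge\frac{\varepsilon nW}{16}-\frac{\varepsilon T}{512}\ge\frac{\varepsilon T}{64}.$$
Hence $\Gamma^{\mathrm{ad}}\ge T^{\alpha/2}/64$.

If instead $\mathbb EF>W/4$, then (5) and $dW\ge\varepsilon T/16$ give
$$R^{\mathrm{ad}}(T,W+1)\ge\frac{dW}{16}\ge\frac{dT}{32n}.$$
Since $(W+1)^\alpha T^{1-\alpha}\le2\varepsilon T$, inequality (3) yields
$$\Gamma^{\mathrm{ad}}\ge\frac d{64\varepsilon n}=\Omega(\min\{n^\alpha,1/r\}),$$
which has the claimed order. ∎

*2) Oblivious nature.* Under a hard budget, the probability of insuring cannot be both positive and very small.

**Lemma 7.** For every algorithm with hard budget $b$ and every scale $n\le T$, at least one of the following holds:

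(a) $R^{\mathrm{obl}}(T,1)\ge2^{-b}Tn^{-\alpha}/4$;

(b) $R^{\mathrm{obl}}(T,C)\ge\min\{T,Cn\}/8$ for all $C\ge3$.

*Proof.* We build a fixed sequence of types by induction. Let $p_t$ now be the unconditional probability that $x_t$ is insured, on the types fixed so far. In the first $nW$ rounds, play a hit exactly when $p_t=0$. Play calm rounds afterwards.

The expected loss is nonnegative in every round. On each calm round among the first $nW$, it is at least $2^{-b}\varepsilon$, because $p_t\ge2^{-b}$. If at least half of these $nW$ rounds are calm, comparison with $o$ gives (a).

Otherwise the windows contain more than $n/2$ hits on average. The best $\min\{W,\lfloor(C-1)/2\rfloor\}$ windows then contain at least $\frac n2\min\{W,C/4\}$ hits, which gives (b). ∎

**Theorem 5.** On the hard problem, let $3\le C\le T$. Every algorithm has $R^{\mathrm{obl}}(T,C)=\Omega(CL^{1-\alpha})$. Every algorithm with hard budget $b$ has
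$$R^{\mathrm{obl}}(T,C)=\Omega\Big(CL^{1-\alpha}+C(L/2^b)^{1/(1+\alpha)}\Big).$$
If such an algorithm has $\Gamma^{\mathrm{obl}}\le g$ for some $g\ge1$, then $b\ge\alpha\log_2T-2\log_2g-O(1)$.

*Proof.* Repeat Lemma 6 and the first part of Theorem 4 with $r=1/2$ and with the unconditional probabilities $p_t$. Nature's sequence is then fixed in advance, and $Z=0$, so no entropy bound is needed. Since $\nu\le L$, the regret is $\Omega(TL^{-\alpha})$.

If $L<2^b$, this also proves the second claim. Otherwise apply Lemma 7 with $n=\lfloor(L/2^b)^{1/(1+\alpha)}\rfloor_2$. Then $Cn\le2^{-b}Tn^{-\alpha}\le T$, so either alternative gives $R^{\mathrm{obl}}(T,C)\ge Cn/8$.

For the last claim, let $n$ be the smallest power of two with $n^\alpha>24g$, so that $n^\alpha\le48g$. If $n>T$, then $T^\alpha<48g$ and the claim is trivial. Otherwise, alternative (b) with $C=\max\{3,\lceil T/n\rceil\}\le3T/n$ would give $g\ge n^\alpha/24$, a contradiction. So (a) holds, and
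$$2^b\ge\frac{T^\alpha}{4gn^\alpha}\ge\frac{T^\alpha}{192g^2}.\qquad∎$$

Thus Theorems 1–3 are tight in the sense of the table in Section I. In particular, the periodic reset of [1] is minimax optimal among all deterministic algorithms.

### D. When Every Belief Is a Comparator

The hard problem has $\mathcal U\ne\mathcal X$. This cannot be avoided in a lower bound that covers all algorithms. The reason is the half-space argument of Blackwell [14].

**Proposition 1.** If Assumption 1 holds with $\mathcal U=\mathcal X$, then some deterministic algorithm has $\Gamma=O(1)$.

*Proof.* Fix finitely many beliefs $x^{(i)}$, probabilities $\pi_i$, and $\delta>0$. We claim that some $x\in\mathcal X$ satisfies
$$l(x)\le\sum_i\pi_il(x^{(i)})+\delta\quad\text{for all }l\in\mathcal L.$$
Otherwise, nature could answer each belief of $A$ with a loss that violates this inequality. After $\tau$ rounds, the regret of $A$ against the best $x^{(i)}$ would exceed $\delta\tau$. For large $\tau$, this contradicts Assumption 1.

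In the dyadic version of Algorithm 1, replace the random selection in each round by such an $x$, with $\delta=1/T$. Theorem 1 completes the proof. ∎

This algorithm must find a new belief using knowledge of the entire loss class. The algorithms of [1], and ours, are instead *selecting*: in round $t$, they play the belief of a copy of $A$ that has run on rounds $s,\dots,t-1$, for some $s\le t$. For selecting algorithms, the lower bounds hold in the exact setting of [1].

**Proposition 2.** Let $\alpha\le1/2$. For every $T$ and every scale $n\le T$, there is a problem with $\mathcal U=\mathcal X$, and a base algorithm with $K=O(1)$, on which every selecting algorithm faces the insurance game. Hence the bounds of Theorems 4 and 5 hold for selecting algorithms in the worst case over such problems.

*Proof.* Split $\{1,\dots,T\}$ into windows of length $n$, with a shorter last window if necessary. Let $\mathcal X$ be the simplex with a vertex $o$ and two vertices $s_w,i_w$ for each window $w$.

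The losses are linear and are indexed by pairs $(t,y)$ with $t\le T$. If $t$ lies in window $w$, the (hit, calm) losses are $(0,0)$ at $o$, $(-1,0)$ at $s_w$, and $(-1,\varepsilon)$ at $i_w$. All other vertices lose $1$.

The base algorithm plays $o$ in its first round. As long as the indices it receives are consecutive, it continues as follows. For the next $2n$ rounds, it plays $i_w$ for the window of the next index, or $o$ if that index exceeds $T$. After that it plays $o$. If an index breaks the pattern, it switches permanently to online gradient descent.

It suffices to bound the regret against $o$ and each $s_w$, because the losses are linear and $s_w$ dominates $i_w$. The first round and the round that breaks the pattern cost at most $3$ together. On the other consecutive rounds, at most $n$ indices lie in window $w$. The count in Lemma 5 therefore bounds their regret by $\varepsilon\min\{\tau,2n\}\le2\tau^{1-\alpha}$.

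For the remaining rounds, subtract the all-ones vector from each loss vector, which leaves a vector of Euclidean norm at most $3$. On a set of diameter $\sqrt2$ with such gradients, online gradient descent with step sizes $t^{-1/2}$ has regret at most $10\sqrt\tau$ [15]. Since $\alpha\le1/2$, the total regret is $O(\tau^{1-\alpha})$.

When nature uses index $t$ in round $t$, every copy proposes either $o$ or the vertex $i_w$ of the current window. This is the insurance game. ∎

## VII. Conclusion

A problem that is deterministically learnable against a fixed comparator can need randomness once the comparator changes. The periodic-reset and Recursive Experts rates of [1] are the two ends of a tight tradeoff between regret and coin flips. Reaching the better rate takes two flips on average against an oblivious nature, logarithmically many under a hard budget, and linearly many against an adaptive nature.

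Our upper bounds concern expected regret, and for the two-flip algorithm this is essential. Conditioned on $G=0$, an event of probability $1/2$, it is deterministic and so is subject to Theorem 5 with $b=0$. We leave open the tradeoff for high-probability guarantees, and whether the same budgets suffice when $K$ and $\alpha$ are unknown.
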